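\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\aS}{\mathcal{S}}
\newcommand{\aF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathrm{Ex}}
\newcommand{\KL}{\mathrm{KL}}

\title{Optimal Runtime Monitoring of Supermartingale Certificates\\ in Polylogarithmic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A supermartingale certificate is proved on a model and may fail on the deployed system. Betting monitors test it along one trajectory with false-alarm probability at most $\delta$. We determine how many local violations must escape such a monitor, and how much the monitor must remember. If the drift excess is $L$-Lipschitz on a $d$-dimensional domain, the minimax number of steps that violate the certificate by $\eps$ before an alarm is $\Theta(\eps^{-2}((L/\eps)^d+\ln(1/\delta)))$. No mixing assumption is needed. One randomised monitor attains this bound for all $L$ and $\eps$ at once, with memory polynomial in $d$ and in the logarithm of the elapsed time. Randomisation is necessary: every valid deterministic monitor with $o((L/\eps)^d)$ bits can be kept silent, for any prescribed time, by a Markov system that violates the certificate at $99\%$ of the monitored steps. For violations confined to a small region, we determine the trade-off between memory and detection up to logarithmic factors.
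\end{abstract}

\section{Introduction}

A supermartingale certificate proves a temporal property of a stochastic system by bounding the expected one-step change of a function of its state \citep{PJP07,CS13}. The proof refers to a model, and the deployed system may behave differently. \citet{GHKYZ26} therefore proposed to monitor the certificate itself. Their monitor bets against the expected-decrease condition and raises an alarm when its wealth becomes large, which controls false alarms over an unbounded horizon.

Much less is known about missed violations. The detection bound of \citet{GHKYZ26} covers a block of time in which every step violates the condition. In several of their benchmarks, however, the condition fails in part of the state space and holds on average. They show experimentally that such violations can be found by storing thousands of past observations and consulting those near the current state. They also observe that the best spatial scale depends on the system.

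This leaves the main question about these monitors unanswered: \emph{how much violation can a silent monitor rule out, and at what cost in memory?} The two aims appear to conflict. If the drift excess is $L$-Lipschitz, a violation of size $\eps$ can hide in any subset of about $\kappa=(L/\eps)^d$ cells. Learning where to bet seems to require a record for each cell, whereas a monitor is meant to be small.

We show that optimal worst-case detection does not require these records. Our monitor bets only on a few randomly chosen cells, over a tree of nested time windows. The main observation is that evidence can be split in time. A cell with a large amount of evidence has proportionally many windows in which its evidence alone triggers an alarm, however irregularly it is visited. Each of these windows is a fresh chance to sample the cell. Evidence that is spread thinly over many cells is visible in a single random sample.

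We make three contributions. First, we construct a monitor with polylogarithmic memory whose silence bounds the violation in every union of grid cells, at every resolution, for an arbitrary deployed process. For Lipschitz excess it misses only $O(\eps^{-2}(\kappa+\ln(1/\delta)))$ steps with violation $\eps$ over its entire lifetime (Section~\ref{sec:monitor}). Second, we prove that no monitor improves this by more than a constant factor, even with unlimited memory, and we determine how extra memory helps against violations in small regions. Finally, we prove that deterministic monitors need $\Omega(\kappa)$ bits for any finite guarantee. Randomisation thus saves an amount of memory exponential in the dimension (Section~\ref{sec:lower}).

\section{Runtime monitoring with limited memory}\label{sec:setting}

\paragraph{Certificate}
We fix a certificate $f\colon\mathbb R^d\to\mathbb R$ and one of its expected-decrease conditions, with domain $\aS\subseteq[0,1)^d$ and allowed drift $l$. All sets and functions are measurable, and $f$ and $l$ are bounded on $\aS$. Distances are in the maximum norm. For a known constant $B>0$, put $w(x,y)\coloneqq(f(y)-f(x)-l(x))/B$.

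\paragraph{Deployment}
A \emph{deployment} is a process $(X_k)_{k\ge0}$ in $\mathbb R^d$, adapted to a filtration $(\aF_k)$. It need not be Markov. Step $k$ is the transition from $X_k$ to $X_{k+1}$, and it is \emph{monitored} if $X_k\in\aS$. Its \emph{score} is $W_k\coloneqq w(X_k,X_{k+1})$ if it is monitored and $W_k\coloneqq0$ otherwise. As in the power analysis of \citet{GHKYZ26}, we assume $|W_k|\le1$. The \emph{excess} of step $k$ is
\[
\mu_k\coloneqq\E[W_k\mid\aF_k].
\]
The deployment is \emph{valid} if $\mu_k\le0$ almost surely for all $k$. A \emph{Markov deployment} is a time-homogeneous Markov process with its natural filtration. Its monitored steps satisfy $\mu_k=g(X_k)$ for an \emph{excess function} $g\colon\aS\to[-1,1]$.

Our statistical upper bounds use only the pairs $(X_k,W_k)$. They therefore also apply to the other scores of \citet{GHKYZ26}, including those for continuous time, with $\mu_k$ the conditional mean of the score clipped at $1$.

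\paragraph{Monitor}
A monitor reads $X_0,X_1,\dots$ one at a time. We write $\tau$ for the index of the state at which it first raises an alarm, with $\tau=\infty$ if it never does. A randomised monitor may toss coins that are independent of the deployment. A monitor \emph{uses $M$ bits} if its memory between readings takes at most $2^M$ values, one of which is an absorbing alarm state. In the lower bounds, the update may be any measurable function of the time, the memory, the exact observation and, for randomised monitors, fresh coins.

\paragraph{Problem Statement}
Fix $\delta\in(0,1/8]$. A monitor is \emph{$\delta$-valid} if $\prob(\tau<\infty)\le\delta$ on every valid deployment. Among such monitors, we want to minimise both the memory and the \emph{undetected exposure}
\[
\Ex(\eps)\coloneqq\#\{k<\tau:\mu_k\ge\eps\}.
\]
We count violating steps because the system may avoid the violating region for arbitrarily long periods. If every step has excess at least $\eps$, then $\Ex(\eps)$ is the detection delay.

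\begin{example}[A robot on a worn floor]\label{ex:floor}
A robot follows an unknown route over $K$ tiles. The excess is $\eps$ on worn tiles and $-\eps$ on the others. Pooling all scores fails when most steps are on good tiles. Keeping one account per tile needs $K$ accounts. Watching the tiles in a fixed rotation fails if the robot uses a worn tile only while another is watched. Watching one tile until enough scores have arrived fails if the robot never returns to it.
\end{example}

\section{Runtime monitoring by betting on sampled cells}\label{sec:monitor}

We first define a small test called a probe, then arrange probes in time, and finally bound the violations that escape all of them. Proofs are in Appendices~\ref{app:validity}, \ref{app:power} and~\ref{app:impl}.

\subsection{Probes}

\paragraph{Evidence}
For a stake $\lambda\in(0,1/2]$, put $\varphi_\lambda(w)\coloneqq\lambda w-\lambda^2w^2$. For $w\ge-1$,
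\begin{equation}\label{eq:phi}
\exp\varphi_\lambda(w)\le1+\lambda w
\qquad\text{and}\qquad
\varphi_\lambda(w)\le1/4 .
\end{equation}
The first inequality is the standard bound on the log return that underlies the moment strategy of \citet{GHKYZ26}. At \emph{level} $j\ge0$, we divide $[0,1)^d$ into $2^b$ half-open cubes of side $2^{-j}$, called \emph{cells}, where $b\coloneqq dj$. Step $k$ \emph{visits} cell $c$ if $X_k\in\aS\cap c$. The \emph{evidence} in a set $A$ of cells during a set $I$ of steps is
\[
e_\lambda(A,I)\coloneqq\sum_{k\in I:\ k\text{ visits a cell of }A}\varphi_\lambda(W_k).
\]
It is additive in both $A$ and $I$.

\paragraph{Sampling}
A \emph{probe} has a level, an interval $I$ of steps, an integer \emph{capacity} $R$, and a \emph{rate} $p\in\{1,1/2,\dots,2^{-b}\}$. It draws a hash function that \emph{selects} each cell with probability $p$, pairwise independently. The first $R$ selected cells visited during $I$ enter its table. For each of them, it stores the sums of $W_k$ and $W_k^2$ over the visits in $I$. Its \emph{available stakes} are $2^{-a}$ for integers $1\le a\le2^R$. After $n$ steps, it raises an alarm if some available stake $\lambda$ satisfies
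\begin{equation}\label{eq:alarm}
\sum_{c\text{ in the table}}\bigl(e_\lambda(c,I\cap[0,n))\bigr)_+\ \ge\ 3R .
\end{equation}
The probe is discarded when $I$ ends.

\subsection{Windows}

\paragraph{Window tree}
Level $j$ starts at step $t_0\coloneqq2^j-1$. Put $t_{i+1}\coloneqq t_i+2^{2^i}$. Its \emph{windows} are the nodes of the following binary tree of intervals. The root is $[t_0,\infty)$. The children of $[t_i,\infty)$ are $[t_i,t_{i+1})$ and $[t_{i+1},\infty)$. A finite window with more than one step has its two halves as children. \emph{Generation} $i$ consists of $[t_i,\infty)$ and all windows inside $[t_i,t_{i+1})$.

\paragraph{The sampling monitor}
The monitor has one integer parameter $m\ge1$ that scales its memory; the main case is $m=1$. At level $j$, put
\[
\gamma_j\coloneqq\delta2^{-j-2},\qquad
q_j\coloneqq\lceil384\,m\ln(1/\gamma_j)\rceil,\qquad
\rho_j\coloneqq b+\lceil\log_2(q_j/\gamma_j)\rceil .
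\]
A window $I$ of generation $i$ has capacity $R_I\coloneqq\rho_j+2^i$. For every level, window and rate, the monitor runs $q_j$ probes with this capacity. All probes use independent coins. The monitor raises an alarm as soon as one of them does.

The doubly exponential schedule serves two purposes. Capacities grow fast enough to pay for infinitely many windows, while a child has at most twice the capacity of its parent. The second property makes our exposure bound independent of the length of the run.

\begin{theorem}[Validity and memory]\label{thm:valid}
The sampling monitor is $\delta$-valid for every outcome of its coins. During the first $n$ steps it uses $O(m\Lambda^6)$ bits, where $\Lambda\coloneqq d\ln(n+2)+\ln(m/\delta)$. Apart from evaluating the certificate condition, each of these steps takes time $m\Lambda^{O(1)}$.
\end{theorem}

\subsection{Detection power}

The first guarantee holds for each individual trajectory. Let $K_j(n)$ be the number of level-$j$ cells visited during the first $n$ steps.

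\begin{theorem}[Detection on every trajectory]\label{thm:path}
Fix a trajectory, a level $j$ and a time $n$, and put $K\coloneqq K_j(n)$. Suppose that some window $I$, some stake $\lambda$ available on $I$, and some nonempty set $A$ of cells satisfy
\begin{equation}\label{eq:path}
e_\lambda(A,I\cap[0,n))\ \ge\ \min\{385(K+R_I),\ 3|A|R_I+K/m\}.
\end{equation}
Then $\tau\le n$ with probability at least $1-\gamma_j$ over the coins.
\end{theorem}

For comparison, a monitor that divides its capital equally among all $2^K$ sets of cells is guaranteed to alarm at evidence about $K+\ln(1/\delta)$. Up to a constant factor, the sampling monitor has the same dependence on $K$, although it tracks only polylogarithmically many cells at a time.

\begin{example}
In Example~\ref{ex:floor}, suppose that one worn tile is visited $N$ times, so that its evidence is of order $\eps^2N$. If all capacities are about $R$, then order $\eps^2N/R$ windows contain evidence $3R$. In each of them, a probe samples the tile with probability of order $R/K$. Thus $N$ of order $K/\eps^2$ suffices, whatever the timing of the visits. If the same visits are spread evenly over $K/3$ worn tiles, no tile stands out. In that case, $R$ random tiles together carry evidence of order $R$ in the root window.
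\end{example}

We can now state what silence guarantees about the deployed system.

\begin{theorem}[Guarantee of a silent monitor]\label{thm:main}
There is an absolute constant $C$ such that, for every deployment, the following holds with probability at least $1-\delta$, simultaneously for all $n<\tau$, all levels $j$, all sets $A$ of level-$j$ cells, and all $\eps\in(0,1]$. If $N\ge1$ steps in $[0,n)$ visit $A$, and their average excess is at least $\eps$, then
\begin{equation}\label{eq:main}
N\le\frac{C}{\eps^2}\Bigl(\min\bigl\{K_j(n)+r,\ |A|\,r+K_j(n)/m\bigr\}+\eps2^j\Bigr),
\end{equation}
where $r\coloneqq dj+\ln(m/\delta)+\ln\ln(16/\eps)$. The same holds for the steps in any interval $[n_0,n)$, with $r$ replaced by $r+\ln(n+2)$ and $C$ by $C\ln(n+2)$.
\end{theorem}

The theorem assumes neither smoothness nor recurrence. Only visited cells count, so the bound improves when the trajectory stays near a low-dimensional set. The last sentence covers violations that start late or are temporary.

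For Lipschitz excess, put $\kappa\coloneqq(L/\eps)^d$. We call the violation \emph{$s$-local} if $s$ cubes of side $2\eps/L$ cover the set $\{x\in\aS:g(x)\ge\eps\}$.

\begin{corollary}[Undetected exposure]\label{cor:lip}
Suppose that a Markov deployment has an $L$-Lipschitz excess function, where $L\ge1$. With probability at least $1-\delta$, for all $\eps\in(0,1]$,
\begin{equation}\label{eq:dense}
\Ex(\eps)\le\frac{C_d}{\eps^2}\Bigl(\kappa+\ln\frac m\delta\Bigr),
\end{equation}
and, whenever the violation is $s$-local,
\begin{equation}\label{eq:sparse}
\Ex(\eps)\le\frac{C_d}{\eps^2}\Bigl(s\ln\frac{mL}{\eps\delta}+\frac\kappa m+L\Bigr).
\end{equation}
The constant $C_d$ depends only on $d$. The monitor is not given $L$, $\eps$ or $s$.
\end{corollary}

\section{Lower bounds}\label{sec:lower}

We address two questions. Can a monitor with more memory detect sooner (Q1)? Can a deterministic monitor be equally small (Q2)?

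\paragraph{Certificates}
A lower bound needs a certificate that can move in both directions. We call the condition \emph{two-sided} if there are a cube $Q\subseteq\aS$, infinite sets $O_{-1},O_{+1}$ outside $\aS$, and $\nu\in(0,1]$ such that, for $y\in\{-1,+1\}$ and $o\in O_y$,
\[
y\,w(x,o)\in[0,1]\quad\text{for }x\in\aS,
\qquad
y\,w(x,o)\ge\nu\quad\text{for }x\in Q.
\]
An example is a continuous barrier function with $l=0$ and $B=1$ that equals $0$ on a goal region, equals $1$ on an unsafe region, and lies strictly between these values on a nonempty open domain $\aS$. Our hard deployments restart in $\aS$ after leaving it. Both lower bounds need $\delta$-validity only on Markov deployments with $g\le0$ throughout $\aS$. They are proved in Appendix~\ref{app:lower}.

\paragraph{Q1: The value of memory}

\begin{theorem}[All monitors]\label{thm:lower}
For every two-sided condition there is $c_0>0$ with the following property. Let $L\ge1$, let $0<\eps\le c_0$, let $s$ be an integer with $1\le s\le c_0\kappa$, and let $1\le M\le\infty$. Consider any $\delta$-valid randomised monitor that uses $M$ bits during the first $\kappa^2/\eps^2$ steps. There is a Markov deployment with $L$-Lipschitz excess and an $s$-local violation on which, with probability at least $1/2$,
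\[
\Ex(\eps)\ge\frac{c_0}{\eps^2}\Bigl(s+\frac\kappa M+\ln\frac1\delta\Bigr).
\]
\end{theorem}

Taking $s=\lfloor c_0\kappa\rfloor$ and $M=\infty$ shows that \eqref{eq:dense} with $m=1$ is optimal up to a constant factor. This holds even against monitors that know $L$ and $\eps$ and store the whole trajectory.

Memory does help when the violating region is small. Fix the condition, $L$ and $\delta$, and let $M$ exceed a suitable power of $\ln(1/\eps)$. By Theorem~\ref{thm:valid}, inequality~\eqref{eq:sparse} and Theorem~\ref{thm:lower}, the optimal exposure among the monitors in Theorem~\ref{thm:lower} is $\eps^{-2}(s+\kappa/M)$, up to powers of $\ln(1/\eps)$.

\paragraph{Q2: The value of randomisation}

\begin{theorem}[Deterministic monitors]\label{thm:det}
For every two-sided condition and every $\eta\in(0,1)$ there is $c_1>0$ with the following property. Let $L\ge1$, let $0<\eps\le c_1$, and let $T$ be any positive integer. Consider any $\delta$-valid deterministic monitor that uses at most $c_1\kappa$ bits during the first $2T$ steps. There is a Markov deployment with $L$-Lipschitz excess on which, with probability at least $1-\delta-\eta$, the monitor is still silent after $T$ monitored steps, although at least $(1-\eta)T$ of them have excess $\eps$.
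\end{theorem}

The memory threshold does not depend on $T$, so below it no finite bound on the exposure is possible. It is tight up to logarithmic factors. Given $L$ and $\eps$, one probe of rate $1$ with room for all cells of side about $\eps/L$ is deterministic and attains \eqref{eq:dense} (Appendix~\ref{app:power}). The monitors of \citet{GHKYZ26} are deterministic. Theorem~\ref{thm:det} therefore applies to each of their valid finite-precision implementations, whatever kernels and scales are used.

\section{Related work}

The closest work is that of \citet{GHKYZ26}, from which we take the problem, the scores and the betting framework \citep[see also][]{RGVS23}. \citet{CWCOX26} give betting monitors with false-alarm guarantees for learned barrier certificates. For robust models with finitely many states, \citet{KACPN26} prove that betting monitors dominate all valid monitors, and they compete with the best fixed bet in a linear family. \citet{SSABK26} obtain asymptotically optimal tests for finite Markov chains from a full table of transition counts. \citet{BPS26} combine one wealth process per data stream to detect both sparse and dense alternatives. These methods keep statistics for every feature, transition or stream that they distinguish.

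The exponent $d+2$ is that of Lipschitz regression. In the white-noise model, testing positivity is known to be about as hard as estimation \citep{JN02}. In our problem the system chooses where the observations fall, only violating steps are charged, and memory is limited.

Prediction with expert advice is possible in small memory against oblivious adversaries, and needs much more memory against adaptive ones \citep{PZ23,PR23}. With $K$ experts and polylogarithmic memory, \citet{PR23} obtain regret $\widetilde O(\sqrt{Kn})$. This does not yield Theorem~\ref{thm:path}, which competes with all $2^K$ sets of cells and whose threshold on the root window depends on $n$ only through $K$. Theorem~\ref{thm:det} is related in spirit to lower bounds for white-box streaming \citep{ABJSSWZ22}. Randomised finite-state monitors for trace properties were studied by \citet{CSV09}.

Several of our tools are standard. We use universal hashing \citep{CW79}, subsampling at geometric rates \citep{IW05}, and restarts on dyadic intervals \citep{DGS15}. In Theorem~\ref{thm:lower}, the term $\ln(1/\delta)$ is the classical bound of \citet{W45}, and the term $\kappa/M$ adapts the hide-and-seek argument of \citet{S14}. The proof of Theorem~\ref{thm:det} replaces a process by a Markov chain with the same one-time marginals, as in \citet{DS66}.

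\section{Conclusion}

A randomised monitor with polylogarithmic memory detects local violations of a supermartingale certificate at the minimax rate, whereas a deterministic monitor needs memory exponential in the dimension. The results are theoretical: we have run no experiments, and we have not optimised the constants or the power of the logarithm. The hard deployments have Lipschitz excess, which is the regularity considered by \citet{GHKYZ26}, but their transition kernels are irregular. Smooth or rapidly mixing dynamics may allow smaller deterministic monitors. It also remains open how much memory is needed when the system can react to the monitor's coins, as it might under a shield.

\subsection*{AI use statement}
This paper, including its proofs, was written by an AI system.

\appendix

\section{Validity}\label{app:validity}

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $1/u$ with probability at most $u$. In the analysis, each probe keeps running after other probes have raised alarms.

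\begin{proof}[Proof of validity in Theorem~\ref{thm:valid}]
Fix the coins and a valid deployment.

\emph{Step 1: We bound the false alarms of one probe.}
Number its table slots $1,\dots,R$ in the order in which they are filled. Fix an available stake $\lambda$ and a set $V$ of slots. Let $\chi_k$ indicate that step $k$ lies in $I$ and visits a cell whose slot is in $V$. This includes a cell admitted at step $k$. Admission depends only on $X_0,\dots,X_k$, so $\chi_k$ is $\aF_k$-measurable. By \eqref{eq:phi},
\[
\E[\exp(\chi_k\varphi_\lambda(W_k))\mid\aF_k]\le1+\chi_k\lambda\mu_k\le1 .
\]
Hence $\exp(\sum_{k<n}\chi_k\varphi_\lambda(W_k))$ is a nonnegative supermartingale. If \eqref{eq:alarm} holds, this process has reached $e^{3R}$ for the set $V$ of slots with positive evidence. There are $2^R$ stakes and $2^R$ sets. The probe therefore raises an alarm with probability at most $4^Re^{-3R}\le4^{-R}$.

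\emph{Step 2: We sum over the probes.}
Generation $i$ has $2\cdot2^{2^i}$ windows, each with $(b+1)q_j$ probes. The false-alarm probability of level $j$ is at most
\[
\sum_{i\ge0}2\cdot2^{2^i}(b+1)q_j\,4^{-\rho_j-2^i}
\le2(b+1)q_j4^{-\rho_j}
\le2\gamma_j^2/q_j\le\gamma_j .
\]
Finally, $\sum_j\gamma_j=\delta/2$.
\end{proof}

\section{Power}\label{app:power}

\paragraph{Splitting evidence.}
Fix a trajectory, a level, a time $n$ and a stake $\lambda$. Abbreviate $e(c,J)\coloneqq e_\lambda(c,J\cap[0,n))$. We call a window $J$ \emph{rich for $c$} if $e(c,J)\ge3R_J$.

\begin{lemma}[Splitting]\label{lem:split}
If $I$ is rich for $c$, then
\[
e(c,I)\le12\sum_{J\subseteq I:\ J\text{ rich for }c}R_J ,
\]
where the sum ranges over windows.
\end{lemma}

\begin{proof}
Start from $I$, and repeatedly replace each rich window by its two children. A one-step window is not rich, by \eqref{eq:phi}. A window disjoint from $[0,n)$ is not rich either, and only finitely many windows meet $[0,n)$. The procedure thus ends with a finite partition of $I$ into windows that are not rich. Each part $J'$ is a child of a rich window $J\subseteq I$, so $e(c,J')<3R_{J'}\le6R_J$. Each $J$ has two children, and the evidence of the parts sums to $e(c,I)$.
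\end{proof}

\paragraph{Sampling evidence.}
Suppose that $K\ge1$ cells are visited during $[0,n)$. For a window $J$ of capacity $R$, let $p_J$ be the largest rate not exceeding $R/(4K)$. It exists because $R\ge4$ and $K\le2^b$. It satisfies
\begin{equation}\label{eq:rate}
p_JK\le R/4
\qquad\text{and}\qquad
p_J\ge\min\{1,R/(8K)\}.
\end{equation}

\begin{lemma}[One probe]\label{lem:probe}
Suppose that $\lambda$ is available on $J$, and consider a probe on $J$ with rate $p=p_J$.
\begin{enumerate}
\item If $J$ is rich for $h$ cells, the probe raises an alarm by time $n$ with probability at least $\min\{1,Rh/K\}/32$.
\item If the cells with $0<e(c,J)<3R$ have total evidence at least $384(K+R)$, the probe raises an alarm by time $n$ with probability at least $1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
If at most $R$ of the $K$ visited cells are selected, the table records every visit in $J\cap[0,n)$ to a selected cell.

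For the first claim, assume $h\ge1$ and mark $h'\coloneqq\min\{h,\lceil1/(2p)\rceil\}$ of the $h$ cells. Condition on the selection of a marked cell $c$. By pairwise independence, some other marked cell is selected with probability at most $(h'-1)p\le1/2$. By Markov's inequality and \eqref{eq:rate}, at least $R$ other visited cells are selected with probability at most $1/4$. So, with probability at least $p/4$, the cell $c$ is the only selected marked cell and the table records all its visits. In that case \eqref{eq:alarm} holds at the end of $J\cap[0,n)$. These events are disjoint for different $c$. Their total probability is at least
\[
ph'/4\ge\min\{ph,1/2\}/4\ge\min\{1,Rh/K\}/32 .
\]

For the second claim, let $Z$ be the total evidence of the selected cells with $0<e(c,J)<3R$. Since $p\ge R/(8(K+R))$, we have $\E Z\ge48R$. Pairwise independence gives $\operatorname{Var}Z\le3R\,\E Z$. By Chebyshev's inequality, $\prob(Z<\E Z/2)\le12R/\E Z\le1/4$. More than $R$ visited cells are selected with probability at most $1/4$. Outside these two events, the left side of \eqref{eq:alarm} is at least $Z\ge3R$.
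\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
The hypothesis forces $K\ge1$. Capacities do not decrease down the tree, so $\lambda$ is available on every window inside $I$. Let $E_1$ be the total evidence of the cells $c\in A$ with $e(c,I)\ge3R_I$. Let $E_2$ be that of the cells $c\in A$ with $0<e(c,I)<3R_I$. The left side of \eqref{eq:path} is at most $E_1+E_2$.

\emph{Case 1: $E_1\ge K/m$.}
Let $h_J$ be the number of cells for which $J$ is rich. Summing Lemma~\ref{lem:split} over the cells counted in $E_1$ gives $\sum_{J\subseteq I}R_Jh_J\ge K/(12m)$. Consequently,
\[
\sum_{J\subseteq I}\min\{1,R_Jh_J/K\}\ge\frac1{12m},
\]
since either some term equals $1$ or no term is truncated. Each window has $q_j$ probes of rate $p_J$, and all probes are independent. By the first part of Lemma~\ref{lem:probe}, they all stay silent with probability at most $\exp(-q_j/(384m))\le\gamma_j$.

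\emph{Case 2: $E_1<K/m$.}
Then $E_1+E_2<K/m+3|A|R_I$. So \eqref{eq:path} gives $E_1+E_2\ge385(K+R_I)$, and hence $E_2\ge384(K+R_I)$. By the second part of Lemma~\ref{lem:probe}, the probes of rate $p_I$ on $I$ all stay silent with probability at most $2^{-q_j}\le\gamma_j$.
\end{proof}

\paragraph{From evidence to excess.}
Theorem~\ref{thm:path} bounds the evidence on a silent run. It remains to show that positive excess produces evidence.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All implied constants in this proof are absolute.

\emph{Step 1: We control the coins.}
Condition on the trajectory. Let $n_j$ be the first time at which level $j$ satisfies the hypothesis of Theorem~\ref{thm:path}, or $\infty$ if there is none. Then $\tau>n_j$ has probability at most $\gamma_j$. So, except with probability $\delta/2$, inequality \eqref{eq:path} fails for all $n<\tau$ and all admissible $j$, $I$, $\lambda$ and $A$.

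\emph{Step 2: We control the noise.}
Let $\lambda=2^{-a}$ with $a\ge1$, and put $y\coloneqq\varphi_\lambda(W_k)$. Since $|y|\le3\lambda/2\le1$, we have $e^{-y}\le1-y+y^2\le1-\lambda W_k+4\lambda^2$. Thus, for any $\aF_k$-measurable indicators $\chi_k$,
\[
\exp\Bigl(\sum_{n_0\le k<n}\chi_k\bigl(\lambda\mu_k-4\lambda^2-\varphi_\lambda(W_k)\bigr)\Bigr),\qquad n\ge n_0,
\]
is a nonnegative supermartingale. At level $j$, we use two families of indicators.
\begin{itemize}
\item For a fixed nonempty set $A$ of cells, $\chi_k$ indicates a visit to $A$. Its weight is $\omega\coloneqq2^{-(b+1)|A|}$.
\item Rank the cells in order of their first visit. For $K\ge1$ and $V\subseteq\{1,\dots,K\}$, $\chi_k$ indicates a visit to a cell with rank in $V$. Its weight is $\omega\coloneqq4^{-K}$.
\end{itemize}
The weights in each family sum to at most $1$. Apply Ville's inequality with
\[
u\coloneqq\frac{\gamma_j\,\omega}{2a(a+1)(n_0+1)(n_0+2)} .
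\]
These numbers sum to at most $\delta/2$ over all choices. Up to time $n$, every visited set $A$ is described by both families, with $K=K_j(n)$ in the second. Except with probability $\delta/2$, we therefore have, for all $j,a,A,n_0,n$,
\begin{equation}\label{eq:noise}
e_\lambda(A,[n_0,n))\ge\lambda\sum\mu_k-4\lambda^2N-\min\{2K_j(n),(b+1)|A|\}-O\Bigl(\ln\frac{a(n_0+1)}{\gamma_j}\Bigr).
\end{equation}
Here the sum is over the $N\ge1$ steps in $[n_0,n)$ that visit $A$.

\emph{Step 3: We compare the two bounds on $[0,n)$.}
Assume the conclusions of Steps 1 and 2. Let $H$ be the minimum in \eqref{eq:main}, and note that $H\ge r\ge b+1$. Choose $\lambda=2^{-a}\in(\eps/16,\eps/8]$. Then $a\ge3$, and $\ln a$, $\ln(1/\gamma_j)$ and $\rho_j$ are all $O(r)$. Since $\sum\mu_k\ge\eps N$, inequality \eqref{eq:noise} gives
\[
e_\lambda(A,[0,n))\ge\eps^2N/32-O(H).
\]
Let $i$ be least with $2^{2^i}\ge a$. Then $i\ge1$ and $2^{2^{i-1}}<a$, so $2^i<2\log_2a$ and $t_i\le2^j+2a$. The stake $\lambda$ is available on $[t_i,\infty)$, and this window has capacity $O(r)$. By Step 1, its evidence before time $n$ is at most $O(H)$. The steps before $t_i$ contribute at most $\lambda t_i\le\eps2^j+1$. Hence $\eps^2N/32\le O(H)+\eps2^j$, which is \eqref{eq:main}.

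\emph{Step 4: We treat an interval $[n_0,n)$.}
Define $H$ with $r+\ln(n+2)$ in place of $r$. The lower bound of Step 3 then holds for $e_\lambda(A,[n_0,n))$. If generation $i'\ge1$ begins before $n$, then $2^{2^{i'-1}}\le n$, so $2^{i'}\le2\log_2n$. Any subinterval of $[t_{i'},t_{i'+1})$ is a disjoint union of at most $2\cdot2^{i'}$ windows. Therefore $[\max\{n_0,t_i\},n)$ is a disjoint union of $O(\ln(n+2))$ windows of generation at least $i$. Each has capacity $O(r+\ln(n+2))$ and thus, by Step 1, evidence at most $O(H)$. Adding these bounds and the contribution of the steps before $t_i$ proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
Choose $j$ with $2L/\eps\le2^j<4L/\eps$. Let $A$ consist of the cells that meet $\{x\in\aS:g(x)\ge\eps\}$. Every step with excess at least $\eps$ visits $A$, and every visit to $A$ has excess at least $\eps/2$. Apply \eqref{eq:main} with $\eps/2$ for all $n<\tau$. This accounts for all steps counted by $\Ex(\eps)$, except possibly the last.

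We have $K_j(n)\le4^d\kappa$ and $\eps2^j\le4L\le4\kappa$. Moreover, $r$ is at most a multiple of $\ln(mL/(\eps\delta))\le\kappa+\ln(m/\delta)$, with a factor depending only on $d$. The first term of the minimum gives \eqref{eq:dense}. A cube of side $2\eps/L$ meets at most $10^d$ cells. For an $s$-local violation we thus have $|A|\le10^ds$, and the second term gives \eqref{eq:sparse}.
\end{proof}

\paragraph{A deterministic monitor.}
For this value of $j$, run a single probe on $[0,\infty)$ with rate $1$ and capacity $R=2^{dj}+\lceil\log_2(1/\delta)\rceil$. It is $\delta$-valid by Step 1 of Appendix~\ref{app:validity}, and the stake used above is available to it. While it is silent, every set of cells has evidence below $3R$. Together with \eqref{eq:noise}, this gives \eqref{eq:dense} with $m=1$ for the given $L$ and $\eps$. The table has at most $4^d\kappa$ entries.

\section{Lower bounds}\label{app:lower}

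Implied constants in this appendix depend only on $d$, $Q$ and $\nu$. We use two standard facts about the Kullback--Leibler divergence. Pinsker's inequality states that $2\,\mathrm{TV}(P,P')^2\le\KL(P\|P')$. If $P'$ is a product measure, then $\KL(P\|P')$ is at least the sum of the divergences between corresponding marginals.

\paragraph{Excess functions.}
For a sufficiently small $\alpha\le\nu$, the cube $Q$ contains cubes $Q_0,\dots,Q_D$ of side $4\alpha/L$ with disjoint interiors, where $D=\Omega((L/\alpha)^d)$ and $D\le(L/\alpha)^d$. The \emph{core} of $Q_i$ is the concentric cube of side $2\alpha/L$. For $v\in[-\alpha,\alpha]^D$, put $v_0\coloneqq0$ and
\[
g_v(x)\coloneqq v_i\min\{1,(L/\alpha)\operatorname{dist}(x,\partial Q_i)\}\qquad\text{for }x\in Q_i,
\]
with $g_v\coloneqq0$ elsewhere. This function is $L$-Lipschitz and equals $v_i$ on the core of $Q_i$.

\paragraph{Schedules.}
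A \emph{schedule} consists of a finite set of positions, an initial position, a cube index $i(z)\in\{0,\dots,D\}$ for each position $z$, and a successor position for each $(z,y,y')$ with $y,y'\in\{-1,+1\}$. Once the set of positions is fixed, choose pairwise distinct points $x_{z,i}$ in the core of $Q_i$ and $o_{z,y,y'}\in O_{y'}$, for all indices.

Let $g$ satisfy $|g|\le\nu$ on $Q$ and $g=0$ elsewhere. The schedule defines a Markov deployment with excess function $g$, which runs in \emph{trials} of two steps. A trial at position $z$ starts from $x=x_{z,i(z)}$ and draws a sign $Y$ with mean $g(x)/\nu$. It then draws a sign $Y'$, whose law depends only on $z$ and $Y$, such that
\[
\E[w(x,o_{z,Y,Y'})\mid Y]=\nu Y .
\]
This is possible because the two candidate scores are at most $-\nu$ and at least $\nu$. The system moves to $o_{z,Y,Y'}$, and from there to the starting point of the successor position. Only the first step of a trial is monitored, and its excess is $g(x)$. Since the points are distinct, these rules depend only on the current state.

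The remaining states are unreachable. At each remaining $x\in\aS$, we mix one fixed point of $O_{-1}$ and one of $O_{+1}$ to obtain mean score $g(x)$. The remaining states outside $\aS$ are absorbing.

We write $P_v$ for the deployment with $g=g_v$. We also use the following consequence of the construction. If we prescribe a nonpositive mean for $Y$ at each position and set $g=0$ at all other points, we obtain a Markov deployment with $g\le0$ throughout $\aS$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\alpha\coloneqq\eps$ and $\theta\coloneqq\eps/\nu$. For small $c_0$, we have $\theta\le1/100$ and $s\le D\le\kappa$. We prove the three terms separately and use the largest.

\emph{Step 1: The term $\ln(1/\delta)$.}
Use a single position, with cube index $1$. Let $v_1=\eps$, and let the other coordinates be zero. Over $T\coloneqq\lfloor\ln(1/\delta)/(7\theta^2)\rfloor$ trials, $\KL(P_v\|P_0)\le T\theta^2$. An alarm has probability at most $\delta$ under $P_0$. If an alarm within these trials had probability at least $1/2$ under $P_v$, data processing would give
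\[
T\theta^2\ge\tfrac12\ln(1/\delta)-\ln2\ge\tfrac16\ln(1/\delta),
\]
a contradiction. So $\Ex(\eps)\ge T=\Omega(\eps^{-2}\ln(1/\delta))$ with probability at least $1/2$. This also covers the term $s$ when $s<64$.

\emph{Step 2: The term $s$, for $s\ge64$.}
We construct a mixture of violating deployments that has exactly the law of a valid one. Independently for $i\le s$, let $v_i=\eps$ with probability $1/3$ and $v_i=-\eps$ otherwise. The other coordinates are zero, so every $P_v$ has an $s$-local violation.

Put $H\coloneqq\lfloor1/(4\theta)\rfloor$. The positions are the pairs $(i,h)$ with $1\le i\le s$ and $|h|<H$, and position $(i,h)$ has cube index $i$. The schedule starts at $(1,0)$ and adds each sign $Y$ to $h$. When $|h|$ reaches $H$, it continues at $(i+1,0)$. After cube $s$, it stays at one further position with cube index $0$.

Under the mixture, given any history that leads to $(i,h)$, the posterior odds of $v_i=\eps$ are
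\[
\frac12\Bigl(\frac{1+\theta}{1-\theta}\Bigr)^h\le\frac12\exp\Bigl(\frac{2\theta H}{1-\theta}\Bigr)<1 .
\]
The conditional mean of the next sign $Y$ is therefore nonpositive and depends only on the position. Hence the mixture is the law of a Markov deployment with $g\le0$, and the monitor ever raises an alarm with probability at most $\delta$.

Put $t\coloneqq\lfloor H^2/16\rfloor=\Omega(\eps^{-2})$. Suppose that $v_i=\eps$. Since $\theta t\le H/2$, leaving cube $i$ within $t$ trials requires a centred partial sum of signs of absolute value at least $H/2$. By Kolmogorov's maximal inequality, this has probability at most $4t/H^2\le1/4$. Thus each of the $s$ cubes independently contributes at least $t$ steps of excess $\eps$ with probability at least $1/4$. By Chebyshev's inequality, at least $s/8$ cubes do so with probability at least $1-16/s\ge3/4$. Under the mixture, $\Ex(\eps)\ge st/8$ therefore has probability at least $3/4-\delta\ge1/2$. The same then holds under some $P_v$.

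\emph{Step 3: The term $\kappa/M$, for finite $M$.}
This step follows the idea of \citet{S14}. Put $T\coloneqq\lfloor D/(16\theta^2M)\rfloor$. If $T=0$, Step 1 already covers the term. Otherwise, let the schedule cycle through cubes $1,\dots,D$ in rounds. The first $T$ rounds take $2DT\le\kappa^2/\eps^2$ steps. Let $P^i$ be the deployment with $v_i=\eps$ and all other coordinates zero. Let $Y_{t,i}$ be the sign $Y$ drawn in cube $i$ during round $t$, and let $Z_t$ be the memory after the last point $o$ of that round has been read.

All expectations below are under $P_0$, where the signs $Y_{t,i}$ are independent and uniform. Put $u_{t,i}\coloneqq\E[Y_{t,i}\mid Z_{t-1},Z_t]$. The two facts about divergence, applied conditionally on $(Z_{t-1},Z_t)$, bound these quantities by a conditional mutual information:
\[
\frac12\sum_{i=1}^D\E u_{t,i}^2\le I(Y_{t,1},\dots,Y_{t,D};Z_t\mid Z_{t-1})\le M\ln2 .
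\]
Under $P^i$, the observations of round $t$ are independent of the past and have density $1+\theta Y_{t,i}$ relative to $P_0$. So $(Z_t)$ is a Markov chain under both laws, and the ratio of its transition probabilities is $1+\theta u_{t,i}$. We have $\E u_{t,i}=0$, and $-\ln(1+x)\le-x+x^2$ for $x\ge-1/2$. The laws of $(Z_0,\dots,Z_T)$ thus satisfy
\[
\KL(P_0\|P^i)=\sum_{t=1}^T\E[-\ln(1+\theta u_{t,i})]\le\theta^2\sum_{t=1}^T\E u_{t,i}^2 .
\]
For some $i$, this is at most $2\theta^2TM/D\le1/8$. By Pinsker's inequality, $Z_T$ is the alarm state with probability at most $\delta+1/4\le1/2$ under $P^i$. If it is not, then $\Ex(\eps)\ge T=\Omega(\eps^{-2}\kappa/M)$.
\end{proof}

\paragraph{Deterministic monitors.}
A small memory says little about most cubes. We always send the system to a cube whose expected excess, given the current memory, is nonpositive. The whole trajectory may reveal the violation, but at each time the memory has the same law as on a valid deployment.

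\begin{proof}[Proof of Theorem~\ref{thm:det}]
Put $\zeta\coloneqq\eta^2/2$ and $\alpha\coloneqq2\eps/\zeta$. Independently for $1\le i\le D$, let $v_i=-\alpha$ with probability $\zeta$ and $v_i=\eps$ otherwise. We have $D=\Omega(\zeta^d\kappa)$ and $\kappa\ge1/c_1$. For small $c_1$, the construction above applies, and a memory of $M\le c_1\kappa$ bits satisfies
\begin{equation}\label{eq:small}
\ln(2^{M+1}/\zeta)\le D\zeta^2/2 .
\end{equation}
Probabilities refer to the mixture of the $P_v$, unless stated otherwise.

\emph{Step 1: We let the schedule simulate the monitor.}
Number the trials from $0$. Let $Z_t$ be the memory just before the monitor reads the starting point of trial $t$. The positions are the pairs $(t,z)$, where $0\le t\le T$ and $z$ is a memory value. The initial position is $(0,Z_0)$. For $t<T$, once the cube index of $(t,z)$ is chosen, the signs $y,y'$ determine both points read during the trial. Because the monitor is deterministic, they also determine its next memory value $z'$. We take $(t+1,z')$ as the successor. Then trial $t$ takes place at position $(t,Z_t)$. Positions with $t=T$ have cube index $0$ and are their own successors.

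\emph{Step 2: We choose the cubes by induction on $t$.}
The choices for earlier trials determine the joint law of $(v,Z_t)$. Call $z$ \emph{rare} if $\prob(Z_t=z)<\zeta2^{-M-1}$. Rare values have total probability at most $\zeta/2$, and we give them cube index $0$.

If $z$ is not rare, the law of $v$ given $Z_t=z$ has density at most $2^{M+1}/\zeta$ relative to the prior. By \eqref{eq:small}, its divergence from the prior is at most $D\zeta^2/2$. The prior is a product, so some coordinate $i$ has marginal divergence at most $\zeta^2/2$. Pinsker's inequality gives
\[
\zeta/2\le\prob(v_i=-\alpha\mid Z_t=z)\le3\zeta/2 .
\]
We choose this $i$ as the cube index $i(t,z)$. Then
\[
\bar v(t,z)\coloneqq\E[v_{i(t,z)}\mid Z_t=z]\le\eps-\alpha\zeta/2=0 .
\]
At positions with cube index $0$, put $\bar v\coloneqq0$. The schedule does not depend on the realised $v$.

\emph{Step 3: We match the memory with that on a valid deployment.}
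Let $\bar P$ use the same schedule, with $Y$ of mean $\bar v(t,z)/\nu$ at position $(t,z)$. It is a Markov deployment with $g\le0$. Under the mixture, the mean of the sign $Y$ in trial $t$, given only $Z_t=z$, is also $\bar v(t,z)/\nu$. The law of $Y'$ given $(Z_t,Y)$ is the same in both cases, and $Z_{t+1}$ is the same function of $(Z_t,Y,Y')$. By induction, $Z_t$ has the same law under the mixture and under $\bar P$, for every $t\le T$. In particular, $Z_T$ is the alarm state with probability at most $\delta$.

\emph{Step 4: We count the violating steps.}
By Step 2, the monitored step of each trial has excess different from $\eps$ with probability at most $\zeta/2+3\zeta/2=\eta^2$. By Markov's inequality, more than $\eta T$ of the first $T$ trials do so with probability at most $\eta$. With probability at least $1-\delta-\eta$, the monitor is therefore silent after $T$ monitored steps, of which at least $(1-\eta)T$ have excess $\eps$. This holds under the mixture, and hence under some $P_v$.
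\end{proof}

\section{Implementation}\label{app:impl}

This appendix proves the resource bounds in Theorem~\ref{thm:valid}.

\paragraph{Hash functions.}
For $b\ge1$, identify the cells with the field of $2^b$ elements. A probe of rate $2^{-i}$ draws two independent uniform field elements $a_0,a_1$. It selects $c$ if the first $i$ bits of $a_0+a_1c$ vanish. These selections are pairwise independent and have the required probability. For $b=0$, the single cell is selected.

\paragraph{Finite precision.}
Let $\xi_k$ be the largest power of two not exceeding $(k+2)^{-2}$. On reading $X_k\in\aS$, the monitor stores its cell at the finest running level. It also stores $(f(X_k)+l(X_k))/B$, rounded up to a multiple of $\xi_k$. This takes $O(\ln(k+2))$ bits, with a constant depending on the bounds for $f/B$ and $l/B$ on $\aS$. On reading $X_{k+1}$, it rounds $f(X_{k+1})/B$ down to such a multiple, subtracts the stored value, and takes the maximum with $-1$. The resulting score satisfies
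\[
\max\{-1,W_k-2\xi_k\}\le\widetilde W_k\le W_k .
\]
On a valid deployment its conditional mean is still nonpositive, so the validity proof applies. Theorem~\ref{thm:path} holds for any sequence of scores in $[-1,1]$, and hence for the rounded scores. Since $\varphi_\lambda$ is $1$-Lipschitz on $[-1,1]$ and $\sum_k2\xi_k<2$, rounding changes any evidence by less than $2$. This is absorbed by the constant in Theorem~\ref{thm:main}.

\paragraph{Computational cost.}
At step $n$, there are $O(\ln(n+2))$ running levels. At each level, if $n\in[t_i,t_{i+1})$, the open windows are $i+1$ infinite windows and $2^i+1$ finite ones. Their number is $O(\ln(n+2))$. Each window has $O(\Lambda)$ rates and $O(m\Lambda)$ probes per rate. Each probe has $O(\Lambda)$ table entries, and each entry or hash function takes $O(\Lambda)$ bits. The product of these six factors is $O(m\Lambda^6)$. A stake below $1/n$ yields total evidence below $1$, so only $O(\ln(n+2))$ stakes need to be checked in \eqref{eq:alarm}. One step therefore takes time $m\Lambda^{O(1)}$.

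\end{document}
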